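# Delay tails in Markovian polling systems with priorities: the decay rate and three asymptotic regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable polling system with $N$ queues, Poisson arrivals, exhaustive service, light-tailed service and switch-over times, and several priority levels in the first queue. The server follows an irreducible Markov chain that stays irreducible when the first queue is deleted. We give an explicit formula for the exponential decay rate $\eta$ of the intervisit time of that queue. We then find the correction to $e^{-\eta x}$ in three parameter regions. In one it is asymptotically constant (for non-arithmetic service times). In the second it has the exact order of a power of $x$. In the third it is $\exp(-(c+o(1))x^{1/3})$, and we identify $c$. The last two results need $N\ge3$. For symmetric systems with $N\geq 3$, the regions cover all parameters except their boundaries. If $\eta$ is at most the decay rate of the corresponding $M/G/1$ workload, we also obtain the decay rate of the waiting time at every priority level. The corrections then carry over to the highest level, and to every level that meets a drift condition.

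## 1. Introduction

This paper concerns the probability of a long delay in a polling system whose server picks its next queue at random. Such systems describe random-access channels, and priorities are added to protect delay-sensitive traffic. A guarantee for that traffic is a bound on $\mathbb P(W>x)$ for large $x$, at the actual load and switch-over times.

Work on Markovian polling has mainly addressed moments and scaling limits. Mean waiting times were treated in [3, 19], and a functional equation for any number of queues was derived in [7]. Dorsman, Boxma and van der Mei [8] solved the two-queue model and found its heavy-traffic limit. Our starting point is the paper of Chu, Liu and Wu [5]. They added two priority levels, in the manner of [2], and examined the delay as the load or the switch-over times grow. Both two-queue analyses rely on the fact that the server alternates, apart from repeated polls. With three queues the order of service is itself random.

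The closest results on tails concern cyclic routing. Choudhury and Whitt [4] found tails of the form $\alpha x^{a}e^{-\eta x}$ numerically. Assuming this form, Duffield [9] expressed $\eta$ and $a$ through fixed points and Lyapunov exponents of the branching recursion. Sample-path large deviations for a Markovian polling model with limited service are studied in [6]. For exhaustive service with Markovian routing, we know of no earlier determination of the decay rate.

Here we determine it, under the light-tail and irreducibility conditions of Assumption 1 (Theorem 1). Suppose that switch-over times are short and that the first queue does not dominate the others, in the sense of Remark 1. Then even its highest level has the decay rate that the queue would have as the *lowest* class of a static priority system, whatever the routing probabilities.

We also go beyond the rate. For $N\ge3$ and every load close enough to one, the correction has the order of a power of $x$ (Theorem 2). When long delays are caused by the route alone, the tail is purely exponential (Theorem 3). When $N\ge3$ and they are caused by a long busy period of the other queues, the correction is a stretched exponential with exponent $1/3$ (Theorem 4). Thus the form used in [4, 9] fails for Markovian routing on an open set of parameters.

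Several ideas are borrowed. The branching structure is that of Resing [18], used with the reversed routing chain as in [7, 8]. The role of the repelling fixed point comes from [9], and our exponents are of Kesten's type [15]. Continuation to a sector follows Flajolet and Odlyzko [12]. An exponent $1/3$ of the same origin occurs for plane trees weighted exponentially by their height [10].

Section 2 describes the model and Section 3 collects the tools. Section 4 gives the decay rate. Sections 5–7 treat the three regimes, Section 8 gives examples, and Section 9 lists what remains open.

## 2. Model description

One server attends the queues $Q_1,\dots,Q_N$, $N\ge2$, and serves each exhaustively. Customers reach $Q_j$ in a Poisson process of rate $\lambda_j>0$ and have positive service times $B_j$. Put $\rho_j=\lambda_j\mathbb EB_j$. We assume $\rho=\sum_j\rho_j<1$, so the system is stable [13]. After a visit to $Q_j$ the server selects $Q_k$ with probability $p_{jk}$, where $k=j$ is allowed, and spends a positive switch-over time $S_{jk}$. All these inputs are independent.

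The customers of $Q_1$ form levels $1,\dots,K$, with arrival rates $\lambda_{1k}$ and service times $B_{1k}$, of which $B_1$ is the mixture. Level 1 is the highest. Priority is non-preemptive, and each level is served in order of arrival. We write $I$ for the stationary intervisit time of $Q_1$ and $W_k$ for the stationary waiting time at level $k$. Let $\mathcal N=\{1,\dots,N\}$ and $A=\{2,\dots,N\}$.

**Assumption 1.**

1. The matrix $(p_{jk})$ and its restriction to $A$ are irreducible. For $N=2$ the latter means $p_{22}>0$.
2. For every service time $B$, the set $\{t:\mathbb Ee^{tB}<\infty\}$ is open.
3. For all switch-over times this set is the same open interval $(-\infty,\bar t)$, with $0<\bar t\le\infty$.

This assumption is in force throughout. Part 1 covers random polling and random walks on 2-connected graphs. It excludes strictly cyclic routing.

For nonempty $J\subseteq\mathcal N$ define
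$$\psi_j(t)=\lambda_j(\mathbb Ee^{tB_j}-1),\qquad \psi_J=\sum_{j\in J}\psi_j,\qquad h_J(t)=t-\psi_J(t).$$
We write $\boldsymbol\psi(t)=(\psi_j(t))_j$, and abbreviate the subscript $\{j\}$ to $j$. The function $h_J$ is strictly concave and has a maximizer $\omega_J>0$, which decreases as $J$ grows. Let $T_J$ be its inverse on $(-\infty,\omega_J]$, with $T_J(v)=\infty$ for $v>h_J(\omega_J)$. Let $\theta$ be the positive zero of $h_{\mathcal N}$. This is the decay rate of the workload in the system without switch-over times.

Let $(\pi_j)$ be the stationary law of the routing chain. The reversed chain has transition probabilities $r_{jk}=\pi_kp_{kj}/\pi_j$. Put
$$q_{jk}(t)=r_{jk}\,\mathbb Ee^{tS_{kj}}.$$
For $J\ne\mathcal N$, let $\tau_J\in(0,\bar t)$ be the point where the spectral radius of $(q_{jk}(t))_{j,k\in J}$ equals one. Set $\tau_J=\infty$ if the routing graph has no cycle or self-loop in $J$. Define
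$$G_J=\max_{0\le t\le\tau_J}h_J(t),\qquad g_J=\max_{0\le t\le\min(\tau_J,\theta)}h_J(t),$$
and let $\sigma_J$ solve $\psi_{\mathcal N\setminus J}(\sigma_J)=g_J$. Let $\sigma$ be the minimum of $\sigma_J$ over the strongly connected sets $J\ne\mathcal N$ that contain 1. Singletons count as strongly connected. Finally, put
$$t^*=\min(\tau_A,\sigma,\omega_A),\qquad \eta=h_A(t^*).\tag{1}$$

Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Vectors are compared coordinatewise, $|u|$ is the maximum norm, and $\langle u\rangle=\sum_ju_j$.

## 3. Preliminary

### 3.1. The backward recursion

Let the *age* $\alpha_j$ be the time since the server last left $Q_j$. At a polling epoch of $Q_1$ we have $\alpha_1=I$. Given the past movements of the server, the queue lengths at a polling epoch are independent Poisson variables with means $\lambda_j\alpha_j$.

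A visit to $Q_j$ therefore consists of a Poisson number of busy periods. Its length has transform $v\mapsto\exp(\alpha_j\psi_j(T_j(v)))$. The visit resets $\alpha_j$ to zero and adds its length to the other ages. A switch-over adds its length to all ages. These dynamics are monotone in the initial ages and have the branching property.

Let $F_j$ be the map that replaces the $j$th coordinate of $u$ by
$$\psi_j(t),\qquad\text{where } t=T_j\Big(\sum_{k\ne j}u_k\Big).$$
Then $F_j$ is monotone and $\langle F_ju\rangle=t$. Since these maps are exponents of Laplace transforms, they extend to complex $u$, with $\operatorname{Re}F_ju\le F_j(\operatorname{Re}u)$.

Look back from a polling epoch of $Q_{j_0}$. The earlier queues $j_1,j_2,\dots$ form a Markov chain with matrix $(r_{jk})$, the *backward route*. The *orbit* of $u$ is given by $u^0=u$ and $u^n=F_{j_n}u^{n-1}$, and its *totals* are $t_n=\langle u^n\rangle$. Write $m_n(t)=\mathbb E\exp(tS_{j_{n+1}j_n})$. If $\alpha'$ is the age vector $n$ polling epochs earlier, successive conditioning gives
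$$\mathbb E[e^{u\cdot\alpha}\mid\text{route},\alpha']=e^{u^n\cdot\alpha'}\prod_{l<n}m_l(t_l).\tag{2}$$
The steady state is the increasing limit, as $n\to\infty$, of the systems started from $\alpha'=0$. Hence the stationary transform at polling epochs of $Q_j$ is
$$\Phi_j(u)=\mathbb E_j\prod_{n\ge0}m_n(t_n),\qquad u\ge0,$$
where $\mathbb E_j$ refers to the backward route from $j_0=j$. The transform at visit completions of $Q_1$ is $\Psi(u)=\Phi_1(F_1u)$. It does not depend on $u_1$.

For a word $w=j_1\cdots j_n$, write $|w|=n$, let $w_l$ be its prefix of length $l$, and put $F_w=F_{j_n}\cdots F_{j_1}$. With $e_1$ the first unit vector, let $u^w(s)=F_w(se_1)$ and $t_w(s)=\langle u^w(s)\rangle$. By (2), these are increasing convex functions of $s$. Stopping the backward route at its return to 1 gives
$$\mathbb Ee^{sI}=\sum_{w\text{ in }A}H_w(s),\qquad H_w(s)=\Psi(u^w(s))\prod_{l=0}^{n}q_{j_lj_{l+1}}(t_{w_l}(s)),\tag{3}$$
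where $j_0=j_{n+1}=1$ and the empty word is included.

### 3.2. Monotone orbits

A *round* of $J$ is a word in the letters of $J$ that contains all of them, while no proper prefix does. Every word in $J$ is a sequence of rounds followed by a word that omits a letter. We call $u\ge0$ *descending* if $u\ge\boldsymbol\psi(\langle u\rangle)$.

**Lemma 1.** *(i) Let $J\neq\mathcal N$, let $u\ge0$ vanish on $J$, and put $v=\langle u\rangle$. Along any word in $J$ the orbit is nondecreasing, $u^n_j\le\psi_j(t_n)$ for $j\in J$, and $t_n\le T_J(v)$. A round raises the total from $t$ to at least $v+\psi_J(t)$. Hence $t_n\to T_J(v)$ as the number of rounds grows, uniformly in the word.*

*(ii) If $u$ is descending, then so is $F_ju$, and $F_ju\le u$.*

*Proof.* (i) By induction, the argument of $T_j$ has not decreased since the last use of $j$. So the orbit is nondecreasing. For $j\in J$, the coordinate $u_j^n$ is zero or equals $\psi_j(t_m)$, where $m\le n$ is the last use of $j$. This gives the bound on $u^n_j$ and the claim about rounds.

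If $T_J(v)<\infty$, replace the coordinates in $J$ by $\psi_j(T_J(v))$. The resulting vector dominates $u$, and it is fixed by every $F_j$, $j\in J$, because $T_J(v)\le\omega_j$. Finally, the iterates of $t\mapsto v+\psi_J(t)$ from $v$ increase to $T_J(v)$.

(ii) We have $h_j(\langle u\rangle)\ge\sum_{k\ne j}u_k$, so $\langle F_ju\rangle\le\langle u\rangle$. Both claims follow. ∎

Note that a finite total $t_n$, $n\ge1$, is at most $\max_j\omega_j$. An unbounded nonnegative orbit is therefore infinite after finitely many steps.

**Lemma 2.** *Let $v$ be descending, with $\langle v\rangle<\min(\theta,\bar t)$. Suppose that $\langle u\rangle<\tau_J$ whenever $u\le v$ is descending, $J\ne\mathcal N$ is strongly connected, and $u_j=\psi_j(\langle u\rangle)$ for all $j\in J$. Then $\Phi_j(v)<\infty$ for every $j$.*

*Proof.* The set $\mathcal K$ of descending $u\le v$ is compact, and each $F_j$ maps it continuously into itself.

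Choose $\delta>0$ and $\rho'<1$ with $\psi_{\mathcal N}(t)\le\rho't$ on $[0,\delta]$. If $u\in\mathcal K$ and $\langle u\rangle\le\delta$, each round of $\mathcal N$ multiplies the total by at most $\rho'$. The lengths $n_l$ of the rounds have uniformly exponential tails, and
$$\Phi_j(u)\le\mathbb E_j\exp\Big(C\delta\sum_{l\ge0}(\rho')^ln_l\Big).$$
By Jensen's inequality this is finite for small $\delta$.

Now let $u\in\mathcal K$ with $\langle u\rangle\ge\delta$. The total stays constant only while the route stays in $\{j:u_j=\psi_j(\langle u\rangle)\}$. This set is not $\mathcal N$, since $0<\langle u\rangle<\theta$. By hypothesis, the restriction of $q(\langle u\rangle)$ to it has spectral radius below one. So for some $M$, the routes with $t_M=t_0$ contribute at most $1/4$ to $\mathbb E_j\prod_{n<M}m_n(t_n)$. There are finitely many words of length $M$. By continuity, on a neighbourhood of $u$ in $\mathcal K$,
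$$\mathbb E_j\Big[\prod_{n<M}m_n(t_n);\ t_M>t_0-c\Big]\le\tfrac12 .$$
By compactness we can take $M$ bounded and $c\in(0,\delta)$ fixed.

Truncate the product defining $\Phi_j$ at any finite index. Let $\Gamma(a)<\infty$ be the supremum of the truncated expectation over $j$ and over $u\in\mathcal K$ with $\langle u\rangle\le a$. All factors are at least one, so the Markov property gives, for $a\geq\delta$,
$$\Gamma(a)\le\max\{\Gamma(\delta),\ \tfrac12\Gamma(a)+C\,\Gamma(a-c)\}.$$
This bounds $\Gamma(\langle v\rangle)$ independently of the truncation. ∎

### 3.3. Counting routes

Let $J$ be strongly connected, with $|J|\ge2$ and $t^*<\tau_{J'}$ for every proper subset $J'$ of $J$. The *weight* of a word $w=j_1\cdots j_n$ in $J$, started from $j_0\in J$, is $q_{j_0}(w)=\prod_{l=1}^nq_{j_{l-1}j_l}(t^*)$.

We call a function $L$ on the words in $J$ a *gauge* if:

- $L(\emptyset)=0$, and $L$ is bounded on the words that omit a letter;
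- $L(ww')\ge L(w)$, and $L(ww')\ge L(w)+c$ if $w'$ contains every letter;
- $|L(ww')-L(w)-L(w')|\le C$.

Its *exponent* is
$$\kappa(L)=\sup\Big\{z:\sum_wq_j(w)e^{zL(w)}<\infty\Big\}.\tag{4}$$
Let $\mathcal W(x)$ be the set of words with $L\ge x$ that have no proper prefix with $L\geq x$. Let $N_k(w)$ count the proper prefixes of $w$ with $k\le L<k+1$.

**Lemma 3.** *The exponent $\kappa=\kappa(L)$ is finite and does not depend on $j$. For some $\delta>0$, uniformly in $x,k\ge0$,*
$$\sum_{w\in\mathcal W(x)}q_j(w)\asymp e^{-\kappa x},\qquad \sum_{x\le L(w)<x+1}q_j(w)\le Ce^{-\kappa x},\qquad \sum_{w\in\mathcal W(x)}q_j(w)e^{\delta N_k(w)}\le Ce^{-\kappa x}.$$

*Proof.* A word with $L\le y$ consists of boundedly many pieces that each omit a letter. Hence, for a fixed small $\delta$ and every $y$,
$$\sum_{L(w)\le y}q_j(w)e^{\delta|w|}<\infty.\tag{5}$$
Also, $L$ can always be raised by a given amount with a continuation of bounded length and positive weight.

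Let $n_j(x)$ be the weight of $\mathcal W(x)$. A *cut at $x$* is a prefix-free set of words with $|L-x|\le C$ that contains a prefix of every word with $L>x+C$. By the two facts above, its weight is comparable to $n_j(x-C)$. Since $\mathcal W(x)$ is a cut, every cut at $x$ has weight $\asymp n_j(x)$.

For fixed $w$ with $L(w)<x$, the words $w'$ with $ww'\in\mathcal W(x)$ form a cut at $x-L(w)$. Taking for $w$ a path from $j$ to $k$ shows that $n_j\asymp n_k$. Summing over $w\in\mathcal W(y)$ shows that $n_j(x)\asymp n_j(y)n_j(x-y)$ for $0\le y\le x$. Thus $\log n_j$ is locally bounded and additive up to a bounded error. It therefore differs from a linear function by a bounded amount.

By (5), the second sum is at most $Cn_j(x)$. This identifies the slope as $-\kappa$. For the third sum, split $w$ at the first and last prefixes counted by $N_k$. The middle piece has bounded $L$, so (5) gives the bound $Cn_j(x)$. ∎

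We need three gauges, all for $N\ge3$. Put $a_j=\psi_j'(t^*)$ and $a_J=\sum_{j\in J}a_j$. Given $\iota\in\{0,1\}$ and a vector $(y_k)_{k\in J}$, read a word from left to right, and at the letter $j$ make the replacement
$$y_j\leftarrow\frac{\iota+\sum_{k\in J\setminus\{j\}}a_ky_k}{1-a_j}.\tag{6}$$
Let $Y(w)=\iota+\sum_{k\in J}a_ky_k$ at the end of $w$.

| Gauge | Condition | $J$ | $\iota$ | Initial $y_k$ | Definition |
|---|---|---|---|---|---|
| $L^+$ | $a_{\mathcal N}>1>a_{\mathcal N}-a_k$ for all $k$ | $\mathcal N$ | 0 | 1 | $\log(Y(w)/Y(\emptyset))$ |
| $L^-$ | $a_A<1$ | $A$ | 0 | 1 | $\log(Y(\emptyset)/Y(w))$ |
| $L^0$ | $a_A=1$ | $A$ | 1 | 0 | $Y(w)-1$ |

**Lemma 4.** *These three functions are gauges. For $L^\pm$ we have $y_k\asymp Y$, and for $L^0$ we have $y_k=Y+O(1)$.*

*Proof.* The map (6) is monotone and makes $y_j$ equal to the new value of $Y$.

For $L^+$, induction shows that $y_k\le Y$ and that $Y$ is nondecreasing. Then $Y\le a_ky_k+(a_{\mathcal N}-a_k)Y$ gives $y_k\ge cY$. A round multiplies $Y$ by at least $a_{\mathcal N}$.

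For $L^-$ we get $Y\le y_k\le Y/a_k$, and $Y$ is nonincreasing. A round multiplies it by at most $a_A$.

For $L^0$, $Y$ is nondecreasing, $y_k\le Y$ and $\sum_k a_k(Y-y_k)=1$. A round adds at least one to $Y$.

If the letter $k$ is omitted, $y_k$ does not move, so $L$ is bounded. Almost additivity follows from monotonicity and these bounds, because (6) commutes with scaling in the first two cases and with adding a constant in the third. ∎

### 3.4. Waiting times

Let $\psi_{<k}(t)=\sum_{i<k}\lambda_{1i}(\mathbb Ee^{tB_{1i}}-1)$, and define
$$\eta_k=\max_{0\le t\le\eta}\{t-\psi_{<k}(t)\},\qquad \nu_k=1-\psi_{<k}'(\eta).$$
In particular $\eta_1=\eta$ and $\nu_1=1$.

We use the delay-cycle decomposition of Kella and Yechiali [14], applied to polling in [2, 5]. Let $X_x$ be $x$ minus the work of the levels $1,\dots,k-1$ that arrives in $(0,x]$. Then $W_k$ is distributed as the first time at which $X$ reaches $U=U'+U''$, where $X,U',U''$ are independent. Here $U'$ is the stationary workload of the $M/G/1$ queue fed by levels $1,\dots,k$. The variable $U''$ is a mixture of the residual lives of $I$ and of $B_{1i}$, $i>k$, with weights proportional to $1-\rho_1$ and $\lambda_{1i}\mathbb EB_{1i}$.

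**Lemma 5.** *Suppose that $\eta\le\theta$ and $\mathbb P(I>x)=e^{-\eta x}f(x)$ with $\log f(x)=o(x)$. Then $\mathbb P(W_k>x)=e^{-\eta_kx}f_k(x)$ with $\log f_k(x)=o(x)$. If $\nu_k>0$, then moreover:*

- *if $f$ has a finite positive limit, so has $f_k$;*
- *if $f(x)\asymp x^a$, then $f_k(x)\asymp x^a$;*
- *if $\log f(x)\sim-cx^{1/3}$, then $\log f_k(x)\sim-c(\nu_kx)^{1/3}$.*

*Proof.* Since $\psi_1(\theta)<\theta$, both $U'$ and the residual service times have an exponential moment of order larger than $\theta$. Integrating the tail of $I$ and convolving shows that $f_U(x)=e^{\eta x}\mathbb P(U>x)$ inherits each of the stated properties of $f$.

Let $\bar X_x=\sup_{y\le x}X_y\in[0,x]$, so that $\mathbb P(W_k>x)=\mathbb P(U>\bar X_x)$. Let $t$ attain the maximum defining $\eta_k$, and change measure with density $e^{-tX_x+\eta_kx}$. This gives
$$f_k(x)=\widehat{\mathbb E}\big[e^{-(\eta-t)\bar X_x-t(\bar X_x-X_x)}f_U(\bar X_x)\big].$$
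The new drift $1-\psi'_{<k}(t)$ is nonnegative, and it is zero if $t<\eta$. So the exponent is nonpositive and almost surely $o(x)$. This proves the first claim.

If $\nu_k>0$, then $t=\eta$. The variable $\bar X_x-X_x$ converges in law, and $\bar X_x/x\to\nu_k$ with exponentially small deviation probabilities. The remaining claims follow. ∎

## 4. Analysis of the decay rate

We first bound the backlog that the server leaves behind when it quits $Q_1$.

**Proposition 1.** *If $0<t<\sigma$ and $t\le\tau_A$, then $\Psi(\boldsymbol\psi(t))<\infty$.*

*Proof.* Since $\psi_A(t)<g_{\{1\}}$, the point $t'=T_1(\psi_A(t))$ lies in $(0,\theta)$. Hence $\psi_A(t')<h_1(t')=\psi_A(t)$, and so $t'<t$. The vector $v=F_1\boldsymbol\psi(t)$ has total $t'$. It is descending, and $v_j>\psi_j(t')$ for $j\in A$.

We check the hypothesis of Lemma 2. Take $u$ and $J$ as there, and put $z=\langle u\rangle\le t'$. If $1\notin J$, then $\tau_J\ge\tau_A>z$. If $1\in J$, then
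$$h_J(z)=\sum_{k\notin J}u_k\le\sum_{k\notin J}v_k=\psi_{\mathcal N\setminus J}(t)<g_J.\tag{7}$$
We claim that $z\le\omega_J$. For $J=\{1\}$ this holds because $t'\le\omega_1$. Otherwise $\sum_{k\notin J}v_k<h_J(t')$, so $h_J(z)<h_J(t')$, and the claim follows from concavity. Now $\tau_J\le z$ would give $g_J\le h_J(z)$, contradicting (7). ∎

For the lower bound, let $J\ne\mathcal N$ be strongly connected with $\tau_J<\infty$, and fix $j\in J$. A *loop* is a backward route $j=j_0,j_1,\dots,j_n=j$ inside $J$. Its *duration* $D$ is the time between its first and last polling epochs when it is started with all ages zero. Put
$$f_J(x)=\sup_n\mathbb P_j(j_0,\dots,j_n\text{ is a loop},\ D>x).$$

**Lemma 6.** *We have $f_J(x+y)\ge f_J(x)f_J(y)>0$ and $f_J(x)\ge e^{-G_Jx-o(x)}$.*

*Proof.* Positivity holds because switch-over times are positive. For the product inequality, concatenate two loops and reset the ages to zero between them. By Fekete's lemma, $\zeta=-\lim x^{-1}\log f_J(x)$ exists and $f_J(x)\le e^{-\zeta x}$.

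Suppose that $G_J<s<\zeta$. Then $\mathbb E_j[e^{sD};\text{loop of length }n]$ is bounded in $n$. By (2), it equals the sum over loops of $\prod_{l<n}q_{j_lj_{l+1}}(t_l)$, for the orbit of Lemma 1(i) with $v=s$. Since $T_J(s)>\tau_J$, a fixed initial loop raises the total above some $\tau'>\tau_J$. The restriction of $q(\tau')$ to $J$ has spectral radius above one, so the sum is unbounded. This is a contradiction. ∎

If $J=\{j\}$ and $p_{jj}=0$, we use instead the classical fact that a busy period of $Q_j$ exceeds $x$ with probability $e^{-h_j(\omega_j)x-o(x)}$ (see [17]). Here $h_j(\omega_j)=G_J$.

**Theorem 1.** *Under Assumption 1, with $\eta$ given by (1),*
$$\lim_{x\to\infty}\frac1x\log\mathbb P(I>x)=-\eta.$$
*If $\eta\le\theta$, then $x^{-1}\log\mathbb P(W_k>x)\to-\eta_k$ for every level $k$.*

*Proof.* Let $0<s<\eta$ and $t=T_A(s)<t^*$. By Lemma 1(i), $H_w(s)\le\Psi(\boldsymbol\psi(t))\prod_lq_{j_lj_{l+1}}(t)$. Proposition 1 and $t<\tau_A$ show that the sum (3) is finite. This gives the upper bound.

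Now let $s>\eta$. We shall find a backward route $1=j_0,\dots,j_n$ of positive probability, and a strongly connected $J\ne\mathcal N$ that it can enter at the next step, such that the orbit of $se_1$ is finite and
$$\varphi(s):=\sum_{k\notin J}u^n_k>G_J.\tag{8}$$

If $s>G_A$, take $n=0$ and $J=A$.

Otherwise $t=T_A(s)$ satisfies $t^*<t\le\min(\tau_A,\omega_A)$. Then $t^*=\sigma_{J_0}$ for some $J_0\ni1$. Take a word with many rounds of $A$, ending where the backward route can step to 1. It brings $u^n_k$ as close as we wish to $\psi_k(t)$ for $k\in A$. If $g_{J_0}=G_{J_0}$, then (8) holds with $J=J_0$.

If $g_{J_0}<G_{J_0}$, then $\theta<\min(\tau_{J_0},\omega_{J_0})$, so $t^*=\theta<\omega_1$. Choose $t'$ with $\theta<t'<\min(t,\omega_1)$. Then $t'<\omega_j$ for all $j$ and $h_{\mathcal N}(t')<0$, so $F_j\boldsymbol\psi(t')\ge\boldsymbol\psi(t')$ for all $j$. After the long word and the letter 1, our orbit dominates $\boldsymbol\psi(t')$. Continue with a route that uses every letter infinitely often. Along it the orbit of $\boldsymbol\psi(t')$ increases. It has no finite limit, since $h_{\mathcal N}$ has no zero above $\theta$. So our orbit becomes infinite at some step, say with letter $j$. Just before that step, (8) holds with $J=\{j\}$.

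By Lemma 6 and the fact after it, the following event has probability at least $e^{-G_Jx-o(x)}$: the route begins with $j_0,\dots,j_n$, and all ages outside $J$ exceed $x$ at the polling epoch of $j_n$. On this event, by (2) and the branching property, $I$ dominates the value at time $x$ of an independent subordinator with exponent $\varphi$.

Choose $s'\in(0,s)$ with $\varphi(s')=G_J$, and put $a=\varphi'(s')$. By Cramér's theorem, the subordinator is at least $ax$ with probability at least $e^{-(s'a-G_J)x-o(x)}$. Hence $\mathbb P(I\ge ax)\ge e^{-s'ax-o(x)}$. Letting $s\downarrow\eta$ gives the lower bound. Lemma 5 gives the result for $W_k$. ∎

**Remark 1.** Say that $Q_1$ *dominates* if $\psi_A'(\theta)<1<\psi_1'(\theta)$. If it does not, then $\omega_A\le\theta$ or $\sigma_{\{1\}}\le\theta$. In that case $\eta<t^*\le\theta$, so the condition $\eta\le\theta$ holds automatically.

Suppose in addition that $\tau_J\ge\theta$ for all $J\ne\mathcal N$, which is true when the switch-over times are scaled down far enough. Then $g_J\ge h_J(\theta)=\psi_{\mathcal N\setminus J}(\theta)$, so $\sigma\ge\theta$ and
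$$\eta=\max_{0\le t\le\theta}\{t-\psi_A(t)\}.$$
This is the decay rate of the delay at $Q_1$ when all other queues have static priority over it [1, 17]. Within this range, polling $Q_1$ more often does not improve the rate of any level.

## 5. Tail asymptotics under heavy load

In this section $N\ge3$ and
$$\theta<\min(\tau_J,\omega_J)\quad\text{for every nonempty }J\ne\mathcal N.\tag{9}$$
If the arrival rates are scaled so that $\rho\uparrow1$, then $\theta\to0$ while the right side stays away from zero. So (9) holds at every fixed load close enough to one.

Under (9) we have $t^*=\theta$ and $\eta=\psi_1(\theta)$, and $u^*=\boldsymbol\psi(\theta)$ is fixed by every $F_j$. For $0<\theta'<\theta$ the vector $\boldsymbol\psi(\theta')$ is descending, and $\Phi_j(\boldsymbol\psi(\theta'))<\infty$ by Lemma 2. Define
$$\beta=-\kappa(L^+),\qquad\gamma=\kappa(L^-),\qquad R(w)=e^{L^+(w)},$$
and write $\mathcal W^\pm$ for the corresponding sets of words. The orbit of $\eta e_1$ approaches $u^*$ during the excursion in $A$ and is repelled from it afterwards. The exponents $\gamma$ and $\beta$ measure these two stages.

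Let $M_w\geq0$ be the derivative of $F_w$ at $u^*$. In the coordinates $y_k=d_k/a_k$, the map $d\mapsto M_jd$ is (6) with $J=\mathcal N$ and $\iota=0$. By Lemma 4, every row sum of $M_w$ is $\asymp R(w)$. For small complex $d$,
$$F_w(u^*-d)=u^*-M_wd+O(|d|^2),\tag{10}$$
uniformly over the words that omit a letter and over the rounds of $\mathcal N$. Indeed, while only letters of some $J\ne\mathcal N$ are used, the coefficients of the moving coordinates in (6) sum to $(a_J-a_j)/(1-a_j)<1$. By induction the deviation stays $O(|d|)$ and the error stays $O(|d|^2)$. A round has only one more letter.

For an arbitrary word, with $\delta_0$ small,
$$F_w(u^*-d)=u^*-M_wd+O(R(w)^2|d|^2)\qquad\text{if }R(w)|d|\le\delta_0.\tag{11}$$
This follows by induction over the rounds. If $R_l$ is the value of $R$ after $l$ rounds, the next round makes an error $O(R_l^2|d|^2)$. The rest of the word amplifies it by $O(R(w)/R_l)$, and the $R_l$ grow geometrically.

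Fix $c_0>0$. Call $d\ne0$ *admissible* if $\operatorname{Re}d\ge0$ and, for some $|\zeta|=1$, we have $\operatorname{Re}(\zeta d_k)\ge c_0|d|$ for all $k$.

**Lemma 7.** *There are $\delta_1,\delta>0$ and $\theta'\in(0,\theta)$ with the following property. Let $d$ be admissible and sufficiently small, let $|d'-d|\le\delta|d|$, and let $w\in\mathcal W^+(\log(\delta_1/|d|))$. Then the orbit of $u^*-d'$ along $w$ satisfies*
$$\operatorname{Re}t_n\le\theta+C\delta R(w_n)|d|,\qquad \operatorname{Re}F_w(u^*-d')\le\boldsymbol\psi(\theta').\tag{12}$$
*Moreover, $\Phi_j(u^*-d')$ extends analytically from $\operatorname{Re}d'>0$ to this ball, where it is $O(|d|^{-\beta})$.*

*Proof.* First take $d'=d$. Since $\operatorname{Re}d\ge0$, all totals have real part at most $\theta$. We have $R(w)|d|\asymp\delta_1$. For small $\delta_1$, admissibility and (11) show that every coordinate of $u^*-F_w(u^*-d)$ has modulus $\asymp\delta_1$.

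For small $d$ the word $w$ contains every letter. So the $k$th coordinate of $F_w(u^*-d)$ is $\psi_k(t)$ for some $t$ with $\operatorname{Re}t\le\theta$ and $|t-\theta|\asymp\delta_1$. On this compact set $\operatorname{Re}\psi_k(t)<\psi_k(\theta)$, because $\mathbb P(\cos\xi B_k<1)>0$ for small $\xi\ne0$. This proves the second bound for $d'=d$, with room to spare. By (11) and Cauchy's estimate, replacing $d$ by $d'$ moves $u^n$ by at most $C\delta R(w_n)|d|$. So (12) holds for small $\delta$.

For $\operatorname{Re}d'>0$, stopping the backward route gives
$$\Phi_j(u^*-d')=\sum_w\Phi_{j_{|w|}}(F_w(u^*-d'))\prod_{n<|w|}q_{j_nj_{n+1}}(t_n).$$
Each term is analytic on the ball. By (12), its modulus is at most
$$Cq_j(w)\exp\Big(C\delta\sum_kN_k(w)e^k|d|\Big),$$
where $k\le\log(\delta_1/|d|)$. Since $\sum_ke^k|d|\le C$, Jensen's inequality and Lemma 3 bound the sum by $C|d|^{-\beta}$ when $\delta$ is small. ∎

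For a word $w$ in $A$, put $\Delta(w)=\theta-t_w(\eta)$.

**Lemma 8.** *We have $\Delta(w)\asymp e^{-L^-(w)}$. For small enough $\delta_2>0$ the following holds. Let $\operatorname{Re}\varepsilon\ge0$, $|\varepsilon|\le\delta_2$ and $\varrho=\Delta(w)+|\varepsilon|$. On the disc $|\varepsilon'-\varepsilon|\le\delta_2\varrho$, the function $\Psi(u^w(\eta-\varepsilon'))$ has an analytic extension, and*
$$|\Psi(u^w(\eta-\varepsilon'))|\le C\varrho^{-\beta},\qquad \operatorname{Re}t_{w_l}(\eta-\varepsilon')\le\theta-\Delta(w_l)+\varrho/2.\tag{13}$$
*When $\varrho$ is small, Lemma 7 applies to $d=u^*-F_1u^w(\eta-\varepsilon)$ and $d'=u^*-F_1u^w(\eta-\varepsilon')$, and $|d|\asymp\varrho$.*

*Proof.* Let $\Delta_k=u_k^*-u_k^w(\eta)$ for $k\in A$. These numbers sum to $\Delta$, and Lemma 1(i) gives $\Delta_k\ge\rho_k\Delta$. The same lemma shows that a round of $A$ multiplies $\Delta$ by at most $a_A<1$. The factor is at least some $c>0$, because one coordinate stays fixed until the last letter of the round, and another stays fixed at that letter.

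By (10), a round acts on $(\Delta_k)$ as its linearization does, up to factors $1+O(\Delta)$ in each coordinate. These errors are summable over the rounds. After discarding boundedly many initial rounds, we obtain $\Delta(w)\asymp e^{-L^-(w)}$.

Since $\eta<h_A(\omega_A)$, the functions $u^w$ are analytic and uniformly bounded on a fixed disc around $\eta$. Their derivatives are therefore bounded, which gives the second inequality in (13).

If $\varrho$ is small, then $w$ contains every letter of $A$, and for $k\in A$
$$u_k^*-u_k^w(\eta-\varepsilon)=\Delta_k+c_k(w)\varepsilon+O(|\varepsilon|^2),\qquad \rho_k\le c_k(w)\le C.$$
Up to $O(\varrho^2)$, the coordinate $d_1$ is a fixed positive multiple of the sum of these. Also $\operatorname{Re}d\ge0$, by comparison with the real orbit. So $d$ is admissible, with $\zeta=e^{\pm i\pi/4}$ and a fixed $c_0$, and $|d|\asymp\varrho$. Lemma 7 now gives the first inequality.

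If $\varrho$ is bounded away from zero and $\delta_2$ is small, then $\operatorname{Re}F_1u^w(\eta-\varepsilon')\le\boldsymbol\psi(\theta'')$ for a fixed $\theta''<\theta$. So $\Psi$ is analytic and bounded. ∎

The next lemma turns analyticity into a local lower bound. Let
$$\Omega_x=\{|\varepsilon|<c/x\}\cup\{0<|\varepsilon|<c,\ |\arg\varepsilon|<\pi/2+c\}.$$

**Lemma 9.** *Let $\mu_1,\mu_2$ be probability laws on $[0,\infty)$ with means at least $cx$. Suppose that their Laplace transforms are analytic on $\Omega_x$ and bounded there by $C(1+x|\varepsilon|)^C$. Then $(\mu_1*\mu_2)[x,x+\ell]\ge c'/x$ for large $x$, where $\ell$ and $c'>0$ depend only on $c$ and $C$.*

*Proof.* For large $\ell$ there is a continuous integrable $\phi\le\mathbf 1_{[0,\ell]}$ with $\int\phi>0$ whose Fourier transform is supported in $[-c/2,c/2]$ (Selberg's minorant [20]).

Suppose that $x(\mu_1*\mu_2)[x,x+\ell]\to0$ along a sequence with $x\to\infty$. Rescale both laws by $1/x$. By Montel's theorem, along a subsequence their transforms converge on the disc $|z|<c$ and the sector $|\arg z|<\pi/2+c$. The limits have polynomial growth and are transforms of laws with positive means.

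By Cauchy's estimate, for large $p$ the $p$th derivatives of the rescaled transforms, and of their product, are uniformly $O((1+|z|)^{-2})$ on a slightly smaller domain. Fourier inversion, with the contour turned into the left half-plane, shows that each limit law and their convolution have real-analytic densities on $(0,\infty)$. The first two densities are not identically zero, so they are positive almost everywhere. The density $g$ of the convolution is therefore positive everywhere on $(0,\infty)$.

Fourier inversion and dominated convergence now give
$$x\int(y/x)^p\phi(y-x)\,(\mu_1*\mu_2)(dy)\longrightarrow g(1)\int\phi>0,$$
which contradicts our supposition. ∎

**Theorem 2.** *If $N\ge3$ and (9) holds, then as $x\to\infty$,*
$$\mathbb P(I>x)\asymp x^{\beta-\gamma-1}e^{-\eta x},\qquad \mathbb P(W_k>x)\asymp x^{\beta-\gamma-1}e^{-\eta_kx}\quad(1\le k\le K).$$

*Proof.* **Upper bound.** Take $\delta_2<\tau_A-\theta$ and a positive integer $p>\gamma-\beta+1$. Let $\operatorname{Re}\varepsilon>0$ and $|\varepsilon|\le\delta_2$. We apply Cauchy's estimate to each term of (3), on the disc of Lemma 8.

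If $\Delta(w)\ge|\varepsilon|$, then all totals have real part at most $\theta$, by (13). By Lemma 3, the words of this kind with $\Delta(w)\asymp e^{-k}$ contribute at most $Ce^{k(\beta+p-\gamma)}$ to the $p$th derivative.

If $\Delta(w)<|\varepsilon|$, the totals have real part at most $\theta$ before the first prefix with $\Delta<|\varepsilon|$. Afterwards they have real part at most $\theta+\delta_2<\tau_A$. The products in (3) therefore sum to at most $C|\varepsilon|^\gamma$ over these words.

Adding the contributions gives
$$\big|\mathbb E[I^pe^{(\eta-\varepsilon)I}]\big|\le C|\varepsilon|^{\gamma-\beta-p}.$$
Esseen's inequality [11] bounds the mass that a finite measure gives to a unit interval by a constant times the integral of the modulus of its Fourier transform over $[-\delta_2/2,\delta_2/2]$. Apply it to $y^pe^{(\eta-1/x)y}\,\mathbb P(I\in dy)$. The integral is $O(x^{\beta-\gamma+p-1})$, so
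$$\mathbb P(x\le I\le x+1)\le Cx^{\beta-\gamma-1}e^{-\eta x}.$$
Summing over unit intervals gives the upper bound.

**Lower bound.** Consider backward routes made of two parts. The first is a fixed step into $A$, a word $w\in\mathcal W^-(\log x)$, and a shortest path to 1. The second is a word $w'\in\mathcal W^+(\log(\delta_3x))$, with $\delta_3$ small and fixed. We keep only the routes with
$$|w|\le C\log x,\qquad\sum_le^{-L^-(w_l)}\le C,\qquad N_k(w')\le C(1+\log x-k)\quad(0\le k\le\log x).\tag{14}$$
By Lemma 3 and Markov's inequality, for large $C$ they have total weight at least $cx^{\beta-\gamma}$. They define disjoint events.

Fix such a route, of length $n$, and start the system at its far end with zero ages. This can only decrease $I$. By (2), the resulting variable has transform $\prod_{l<n}m_l(t_l(s))$. Lemma 8, (11) and (14) give $\sum_l(\theta-t_l(\eta))\le C$. Hence
$$\prod_{l<n}m_l(t_l(\eta))\ge c\prod_{l<n}m_l(\theta).\tag{15}$$

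Let $\mu$ be the law of this variable, tilted by $e^{\eta y}$. It is the convolution of $n$ laws with Laplace transforms $m_l(t_l(\eta-\varepsilon))/m_l(t_l(\eta))$. For small $c$, the discs of Lemma 8 cover $\Omega_x$, with $\varrho\asymp1/x+|\varepsilon|$. On $\Omega_x$,
$$\sum_l(\operatorname{Re}t_l(\eta-\varepsilon)-\theta)^+\le C+C\log(1+x|\varepsilon|).$$
Indeed, by (13) and (14) the first part contributes at most $C\varrho\log x$. By (12), the second contributes at most $C\sum_{k\le\log(1/\varrho)+C}N_k(w')e^k\varrho$, since all totals after the stopping point of Lemma 7 have real part below $\theta$. Both quantities obey the stated bound, the second by (14). So every subproduct of the $n$ transforms is at most $C(1+x|\varepsilon|)^C$ in modulus.

For the last two indices $l$, (11) and the expansion in the proof of Lemma 8 give
$$t_l(\eta)-t_l(\eta-1/x)\ge c\delta_3-C\delta_3^2>0.$$
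By convexity $t_l'(\eta)\ge cx$, so the last two laws have means at least $cx$. Apply Lemma 9 to the last law and the convolution of all the others. It gives $\mu[x,x+\ell]\ge c'/x$. Undo the tilt, use (15), and sum over the routes. This yields $\mathbb P(I\ge x)\ge cx^{\beta-\gamma-1}e^{-\eta x}$.

Finally, $\eta<\theta$ and $\nu_k\ge1-a_1>0$, so Lemma 5 applies to every level. ∎

## 6. Tail asymptotics with large switch-over times

When switch-over times are long, a long delay can be caused simply by a route that avoids $Q_1$.

**Theorem 3.** *Suppose that $\tau_A<\min(\sigma,\omega_A)$ and that some $B_j$, $j\in A$, is non-arithmetic. Then $e^{\eta x}\mathbb P(I>x)$ has a finite positive limit. If $\eta\le\theta$ and $\nu_k>0$, so has $e^{\eta_kx}\mathbb P(W_k>x)$.*

*Proof.* Write $\tau=\tau_A$ and $z_j=\mathbb Ee^{\tau B_j}$. The matrix $(p_{jk}\mathbb Ee^{\tau S_{jk}})_{j,k\in A}$ has spectral radius one. Let $v$ be its positive right eigenvector.

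Follow an intervisit period forward in time. At its $n$th visit completion, let $U_n$ be the elapsed time. Let $\xi_n=(\mathbf n,j)$ record the queue lengths in $A$ and the position of the server. Put $V(\mathbf n,j)=v_j\prod_{k\in A}z_k^{n_k}$.

Multiply the kernel of $(\xi_n,U_n)$, killed when $Q_1$ is selected, by $e^{\eta(U_{n+1}-U_n)}V(\xi_{n+1})/V(\xi_n)$. Since $\eta+\psi_A(\tau)=\tau$, the result is the kernel of a polling system on $A$. It has arrival rates $\lambda_jz_j$, service and switch-over laws tilted by $e^{\tau y}$, and routing probabilities $p_{jk}\mathbb Ee^{\tau S_{jk}}v_k/v_j$. Its load is $\psi_A'(\tau)<1$, so it is positive recurrent with finite mean cycle length.

Take $j$ with $B_j$ non-arithmetic. The return time to $(\mathbf 0,j)$ is non-arithmetic too, because a cycle may contain no arrival, or a single arrival at $Q_j$.

Summing over the last visit of the intervisit period gives
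$$e^{\eta x}\mathbb P(I>x)=p_{11}e^{\eta x}\mathbb P(S_{11}>x)+\mathbb E\big[e^{\eta U_1}V(\xi_1)Z_{\xi_1}(x-U_1)\big].$$
The expectation is over the event that the first step goes to $A$. Here, for the new system started in state $\xi$ at time $U_0=0$,
$$Z_\xi(y)=\widehat{\mathbb E}_\xi\sum_{n\ge0}\phi(\xi_n,y-U_n),\qquad \phi((\mathbf n,k),y)=\frac{p_{k1}e^{\eta y}\,\mathbb P(S_{k1}>y)}{V(\mathbf n,k)}.$$

We have $\phi\le Ce^{-c|y|}$, because $0<\eta<\bar t$. By the key renewal theorem for Markov renewal processes [16], $Z_\xi(y)$ tends to a positive constant. It is uniformly bounded, since each increment of $U_n$ contains a switch-over time. Finally,
$$\mathbb E[e^{\eta U_1}V(\xi_1)]\le C\,\Psi(\boldsymbol\psi(\tau))<\infty$$
by Proposition 1. Dominated convergence and Lemma 5 complete the proof. ∎

**Remark 2.** Multiply all switch-over times by $r$, and let $\tau_J$ denote the values at $r=1$. With $\rho_J=\sum_{j\in J}\rho_j$, formula (1) gives
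$$\lim_{r\to\infty}r\eta=(1-\rho_A)\min\Big\{\tau_A,\ \min_J\frac{1-\rho_J}{\rho-\rho_J}\,\tau_J\Big\},$$
where $J$ ranges as in the definition of $\sigma$. If the first entry is strictly the smallest, the inequality assumed in Theorem 3 holds for all large $r$.

The scaled delay stays unbounded even for deterministic switch-over times. In particular, the uniform limit stated for $Q_1$ in Section 6.1 of [5] cannot hold when $p_{22}>0$ and $S_{22}$ is proportional to $r$. The intervisit time then contains a geometric number of copies of $S_{22}$, while its mean is proportional to $r$.

## 7. Tail asymptotics under moderate load

In this section $N\ge3$ and
$$\omega_A<\min(\tau_A,\sigma).\tag{16}$$
This holds, for example, if $\psi_A'(\theta)>1$ and the switch-over times are short enough that $\tau_J\ge\theta$ for all $J\neq\mathcal N$. Write $\omega=\omega_A=t^*$ and $L=L^0$, and put
$$b=\psi_A''(\omega),\qquad\kappa=\kappa(L^0),\qquad c_*=\min_{\ell>0}\Big(\kappa\ell+\frac{2\pi^2}{b\ell^2}\Big)=3\Big(\frac{\pi^2\kappa^2}{2b}\Big)^{1/3}.\tag{17}$$
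We have $\kappa>0$, because $\omega<\tau_A$ and $L(w)\le C|w|$.

The two terms in (17) reflect a trade-off. Every visit gives the server a chance to return to $Q_1$, so a long intervisit period should contain few visits. But few visits can fill a long time only if the backlog is unusually large. The next lemma measures the second cost. Let $\ell(\varepsilon)=\pi\sqrt{2/(b\varepsilon)}$.

**Lemma 10.** *Fix $\delta\in(0,1)$ and let $\varepsilon\downarrow0$. Uniformly over words $w$ in $A$:*

- *if $L(w)\le(1-\delta)\ell(\varepsilon)$, then $t_w(\eta+\varepsilon)\le\omega+o(1)$;*
- *if $L(w)\ge(1+\delta)\ell(\varepsilon)$ and $\varepsilon$ is small, then $t_w(\eta+\varepsilon)=\infty$.*

*Proof.* Use the coordinates $u_k=\psi_k(\omega+y_k)$, $k\in A$. Let $\chi_k(y)=\psi_k(\omega+y)-\psi_k(\omega)-a_ky$. Since $a_j<1$, near the origin the letter $j$ replaces $y_j$ by the small solution of
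$$y_j=\Big[\varepsilon+\sum_{k\in A}\chi_k(y_k)\Big]+\sum_{k\in A}a_ky_k.\tag{18}$$
If the bracket is replaced by one, this is the recursion (6) that defines $L$. Denote the coordinates of that recursion by $y_k^0(w)$.

Put $\phi(y)=\varepsilon+by^2/2$. Fix a large $M$, and then a small $\delta_0$. Suppose that $\varepsilon,|y|\le\delta_0$ and that $|y_k-y|\le2M\phi(y)$ for all $k$. By Taylor's formula the bracket lies between $(1-1/M)\phi(y)$ and $(1+1/M)\phi(y)$.

Start an orbit with all coordinates equal to $y$, and follow a word of $\mathcal W(M)$. By induction and monotonicity, after any prefix $w$ the coordinate $y_k$ lies between
$$y+(1-1/M)\phi(y)y^0_k(w)\quad\text{and}\quad y+(1+1/M)\phi(y)y^0_k(w).$$
By Lemma 4, at the end of the word every coordinate is $y+\phi(y)(M+O(1))$, with a constant independent of $M$.

Cut an arbitrary word into successive pieces from $\mathcal W(M)$. Each piece adds $M+O(1)$ to $L$. By monotonicity, the orbit is enclosed between the iterates of the two maps $y\mapsto y+\phi(y)(M\pm C)$, as long as $|y|\le\delta_0$. For small $\delta_0$, the function $\phi$ changes by a factor $1+O(1/M)$ over one such step. So each step advances $\int dy/\phi(y)$ by $M+O(1)$. Since
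$$\int_{-\delta_0}^{\delta_0}\frac{dy}{\varepsilon+by^2/2}\sim\ell(\varepsilon),$$
the orbit started from $y_k\equiv-\delta_0$ passes $\delta_0$ when $L=(1+O(1/M)+o(1))\ell(\varepsilon)$.

That orbit dominates the orbit of $(\eta+\varepsilon)e_1$. As $\delta_0$ can be arbitrarily small, the first claim follows.

Conversely, by Lemma 1(i) the orbit of $(\eta+\varepsilon)e_1$ has all $y_k\ge-\delta_0$ after a number of rounds that depends only on $\delta_0$. Once its total exceeds $\omega+\delta_0$, each round adds at least $\eta-h_A(\omega+\delta_0)>0$. It is then infinite after boundedly many further rounds. This proves the second claim. ∎

For the lower bound we use the loop probability $f_A$ of Lemma 6, based at some $j\in A$ with $r_{1j}>0$. Then $\mathbb P(I>x)\ge r_{1j}f_A(x)$. Write $\Lambda=x^{1/3}$.

**Proposition 2.** *For every $\delta\in(0,1)$ and all large $x$, there is $y\in[(1-\delta)x,x]$ with $e^{\eta y}f_A(y)\ge e^{-(c_*+\delta)\Lambda}$.*

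*Proof.* **Step 1: the routes.** Fix a large $M$. Choose finitely many words of $\mathcal W(M)$ that carry half of its weight from $j$. Close each into a loop by a shortest path to $j$ in $A$, and call the results *blocks*. The blocks are prefix-free, contain every letter of $A$, and have $L=M+O(1)$. By Lemma 3 their total weight is at least $ce^{-\kappa M}$.

Let $\ell_*$ be the minimizer in (17), and let $w$ range over the concatenations of $R=\lfloor\ell_*\Lambda/M\rfloor$ blocks. Then
$$L(w)=\ell_*\Lambda(1+O(1/M)),\qquad\sum_wq_j(w)\ge e^{-(\kappa\ell_*+O(1/M))\Lambda}.\tag{19}$$
Define $\varepsilon_w\asymp\Lambda^{-2}$ by $\ell(\varepsilon_w)=L(w)$. All estimates below are uniform in $w$.

**Step 2: derivatives.** Let $u^{(l)}(s)$ be the orbit of $se_1$ after $l$ blocks. Let $d_l(s)$ be the derivative of its total. There are finitely many blocks, and each $F_k$, $k\in A$, is smooth near the fixed point $(\eta,\psi_2(\omega),\dots,\psi_N(\omega))$. So for small $\delta_1$, all block maps are smooth on a neighbourhood of the box
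$$0\le u_1\le\eta+\delta_1,\qquad0\le u_k\le\psi_k(\omega+\delta_1)\quad(k\in A).$$
We consider $s\in[\eta,\eta+\delta_1]$ with $t_w(s)\le\omega+\delta_1$. The orbit then stays in this box.

At a step with letter $k$,
$$(1-\psi_k'(t_n))\,t_n'=t_{n-1}'-(u_k^{n-1})'.$$
The last term is zero or equals $\psi_k'(t_m)t_m'$ for some $m<n$. By induction, $t_n'$ is nondecreasing in $n$. As each block contains every letter, $(u_k^{(l)})'\ge\rho_kd_{l-1}$ for $k\in A$.

Suppose that $(u^{(l-1)})''\le z\,(u^{(l-1)})'$. The block maps have nonnegative first derivatives and bounded second derivatives. So for $k\in A$ the chain rule gives
$$(u_k^{(l)})''\le z\,(u_k^{(l)})'+Cd_{l-1}^2\le(z+C'd_{l-1})(u_k^{(l)})'.$$
The first coordinate has second derivative zero. By induction,
$$(u_j^w)''\le C\Big(\sum_{l\le R}d_l\Big)(u_j^w)'.\tag{20}$$

**Step 3: the tilt.** Fix a small $\delta'>0$. By Lemmas 1 and 10, $t_w=\omega+o(1)$ on $[\eta,\eta+(1-\delta')\varepsilon_w]$. By convexity, $d_R=o(\Lambda^2)$ at $\eta+(1-2\delta')\varepsilon_w$.

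By Lemma 10 and the smoothness in Step 2, $t_w$ attains the value $\omega+\delta_1$ before $\eta+(1+\delta')\varepsilon_w$. Its slope there is at least $\delta_1/(3\delta'\varepsilon_w)$. Since $\delta'$ is arbitrary, there is a point $s$ with
$$s=\eta+(1+o(1))\varepsilon_w,\qquad t_w(s)\le\omega+\delta_1,\qquad d_R(s)=M\Lambda^2.$$

The first $\lfloor(1-\delta')R\rfloor$ blocks have $L\le(1-c\delta')L(w)$. The same convexity argument, applied to them, gives $d_l(s)=o(\Lambda^2)$ for $l\le(1-\delta')R$. The remaining $d_l(s)$ are at most $M\Lambda^2$. Letting $\delta'\downarrow0$, we get
$$\sum_{l\le R}d_l(s)=o(\Lambda^3)=o(x).\tag{21}$$

**Step 4: concentration.** Start the loop $w$ with
$$\alpha_j=z:=\frac{(1-\delta/2)x}{(u_j^w)'(s)}\le\frac{\Lambda}{\rho_jM}$$
and all other ages zero. The inequality holds because $w$ ends in $j$, so that $u_j^w=\psi_j(t_w)$. By (2), the duration $D$ is a sum of two independent nonnegative variables, with transforms $\exp(zu_j^w(\cdot))$ and $\prod_nm_n(t_n(\cdot))$.

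Tilt by $e^{sD}$. By (20) and (21), the first variable now has mean $(1-\delta/2)x$ and variance $o(x^2)$. The second has mean at most $C\sum_ld_l=o(x)$. So $D$ lies in $E=((1-\delta)x+1,x]$ with tilted probability tending to one. Hence
$$\mathbb E[e^{\eta D};D\in E]\ge\tfrac12e^{-(s-\eta)x}\,\mathbb Ee^{sD}\ge e^{-\varepsilon_wx-o(\Lambda)}\prod_nm_n(\omega).$$
The last step uses $t_n(s)\ge t_n(\eta)$, the convergence $t_n(\eta)\to\omega$, and $|w|=O(\Lambda)$.

To produce the initial age, let a fixed loop through another queue of $A$ run just before $w$. With probability at least $ce^{-C\Lambda/M}$, the visit to that queue lasts longer than $\Lambda/(\rho_jM)$. Then $\alpha_j\ge z$, and by monotonicity the duration of the combined loop dominates $D$.

Now sum over $w$ using (19), and note that $\varepsilon_wx=(2\pi^2/(b\ell_*^2)+O(1/M))\Lambda$. Keep the best of the $O(\Lambda)$ possible lengths of $w$, and the best of the at most $x$ unit intervals $(y,y+1]$ covering $E$. This gives
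$$e^{\eta y}f_A(y)\ge x^{-2}e^{-(c_*+O(1/M)+o(1))\Lambda}.$$
Taking $M$ large completes the proof. ∎

**Theorem 4.** *If $N\ge3$ and (16) holds, then as $x\to\infty$,*
$$\log\mathbb P(I>x)=-\eta x-3\Big(\frac{\pi^2\kappa^2x}{2b}\Big)^{1/3}+o(x^{1/3}).$$
*If also $\eta\le\theta$ and $\nu_k>0$, then*
$$\log\mathbb P(W_k>x)=-\eta_kx-3\Big(\frac{\pi^2\kappa^2\nu_kx}{2b}\Big)^{1/3}+o(x^{1/3}).$$

*Proof.* **Upper bound.** Fix a small $\delta>0$. For small $\delta_1$, Proposition 1 gives $\Psi(\boldsymbol\psi(\omega+\delta_1))<\infty$. By Lemma 1(i), if $t_w(s)\le\omega+\delta_1$, then
$$H_w(s)\le Ce^{C\delta_1|w|}\prod_lq_{j_lj_{l+1}}(\omega).$$
The products on the right are summable against $e^{(\kappa-\delta/2)L(w)}$ by (4). They are also summable against $e^{c|w|}$, because $\omega<\tau_A$. By Hölder's inequality, for small $\delta_1$ the right side summed over $L(w)\ge y$ is at most $Ce^{-(\kappa-\delta)y}$.

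For each integer $0\le i<\delta^{-2}$, consider the excursions with $i\delta\Lambda\le L(w)<(i+1)\delta\Lambda$. Apply Chernoff's bound at $s=\eta+\varepsilon$, where $(1-\delta)\ell(\varepsilon)=(i+1)\delta\Lambda$. By Lemma 10, they contribute to $e^{\eta x}\mathbb P(I>x)$ at most
$$C\exp\Big(-\Lambda\Big[(\kappa-\delta)i\delta+\frac{2\pi^2(1-\delta)^2}{b(i+1)^2\delta^2}\Big]\Big).$$
For the remaining excursions take $s=\eta$. They contribute at most $Ce^{-(\kappa-\delta)\Lambda/\delta}$. Letting $\delta\downarrow0$ gives $e^{\eta x}\mathbb P(I>x)\le e^{-(c_*-o(1))\Lambda}$.

**Lower bound.** By Lemma 6, the function $e^{\eta x}f_A(x)$ is supermultiplicative and bounded below on bounded intervals. Apply Proposition 2 to $x$, then to the remainder $x-y\le\delta x$, and so on until the remainder is bounded. This gives
$$\log\big(e^{\eta x}f_A(x)\big)\ge-\frac{c_*+\delta}{1-\delta^{1/3}}\,\Lambda-C.$$
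Letting $\delta\downarrow0$ gives the lower bound. Lemma 5 gives the result for $W_k$. ∎

## 8. Examples

Call the system *symmetric* if all $\psi_j$ are equal, all switch-over times have the same law, and $p_{jk}$ is the same for all $j\ne k$.

**Corollary 1.** *Consider a symmetric system with $N\ge3$ and non-arithmetic service times. Then $t^*=\min(\theta,\tau_A,\omega_A)$ and $\eta<\theta$. Theorem 2, 3 or 4 applies according as $\theta$, $\tau_A$ or $\omega_A$ is strictly the smallest.*

*Proof.* By symmetry, $\tau_J\ge\tau_A$ and $\omega_J\ge\omega_A$ for every $J\ne\mathcal N$. Let $t=\min(\tau_A,\omega_A)$. If $\theta\le t$, then $\sigma=\theta$, and (9) holds when the inequality is strict. If $t<\theta$, then $g_J\ge h_J(t)>\psi_{\mathcal N\setminus J}(t)$ for every such $J$, so $\sigma>t$. ∎

Take three identical queues with exponential service times of mean one and constant switch-over time $d$. Let the server move to either of the other queues with probability $1/2$. Then
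$$\theta=1-\rho,\qquad\tau_A=\frac{\log2}{d},\qquad\omega_A=1-\sqrt{2\rho/3}.$$
Inside $A$ the route alternates. Each further step adds 2 to $L^0$, or adds $\log(3\rho-1)$ to $L^-$. In the respective regimes, (4) therefore gives
$$\kappa=\frac{\log2-\omega_Ad}{2},\qquad\gamma=\frac{\log2-\theta d}{\log(3\rho-1)}.$$
For small $d$, Theorem 4 applies when $\rho<2/3$ and Theorem 2 applies when $\rho>2/3$. The table evaluates the theorems for the highest level at three points, with rounded decimals.

| $\rho$ | $d$ | Smallest threshold | $\mathbb P(W_1>x)$ |
|---|---|---|---|
| $0.8$ | $0.2$ | $\theta=0.2$ | $\asymp x^{\beta-2.941}e^{-x/15}$ |
| $0.375$ | $2$ | $\tau_A=0.347$ | $\sim Ce^{-0.214x}$ |
| $0.375$ | $0.2$ | $\omega_A=0.5$ | $\exp(-x/4-(1.431+o(1))x^{1/3})$ |

With $N$ identical exponential queues and short switch-over times, the regime of Theorem 4 is $\rho<1-1/N$. For large $N$ it thus covers most loads.

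## 9. Conclusions

Under Assumption 1 we have found the decay rate of the intervisit time, and, when $\eta\le\theta$, of the delay at every priority level. We have also determined the correction to the exponential in three regimes. The following questions are not settled here.

1. *The remaining parameters.* We obtain only the decay rate on the boundaries between the regimes, and in asymmetric systems where $t^*=\sigma$ but (9) fails. For $N=2$ we treat the correction only in the regime of Theorem 3.
2. *Finer asymptotics.* Theorem 2 gives the exact order, but does not say whether the normalized tail converges or oscillates. Theorem 4 does not identify the term after $x^{1/3}$.
3. *Other routes and disciplines.* Our proofs use exhaustive service and the ability of the server to circulate among all the other queues without visiting $Q_1$. Gated service and strictly cyclic routing are not covered.
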